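# Learning the Ridge with k Eigenvalues at a Time: the Exact Gap to the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well the convex hull of the ridge solution path can be described by constraints which each involve only $k$ eigenvalues. The polytope of Pelckmans, Suykens and De Moor is the case $k=2$. Every solution of the $k$th relaxation agrees, in each eigendirection, with one mixture of ridge estimates up to the factor $\cos^2\frac{\pi}{k+1}$, whatever the dimension and the spectrum. For every $k\ge2$ this constant is optimal among all convex relaxations with constraints of that size.

## 1 Introduction

Ridge regression [10] multiplies the component of the data belonging to an eigenvalue $\sigma_i$ by $\lambda_i=1/(\sigma_i+\gamma)$. To make the tuning of $\gamma$ convex, Pelckmans, Suykens and De Moor [12] treat the $\lambda_i$ as unknowns and keep only linear inequalities between pairs of them. Both [12] and the follow-up [13] refer to the resulting polytope as a convex hull of the path, but it is larger than the hull. We ask how much is lost by looking at two eigenvalues at a time, and how much is recovered by looking at $k$.

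The closest earlier work concerns interpolation between Hilbert spaces; see [6] and the survey [2]. Ameur, Kaijser and Silvestrov [3] study the functions which agree with a positive Pick function at any $k$ points. A lemma going back to Peetre [11] places every positive concave function within a factor 2 of a Pick function, and the resulting interpolation constant is optimal [1]. Together with the least concave majorant, this gives the factors 4 and 2 for $k=2$ and $k=3$. We know of no better bound for larger $k$ that holds on arbitrary spectra. Heinävaara [9] characterizes the related matrix monotone functions on arbitrary sets, and shows that they need not extend to an interval.

This paper proves that the worst-case factor is exactly
$$\sec^2\frac{\pi}{k+1}=4,\quad 2,\quad 6-2\sqrt5,\quad \tfrac43,\quad\dots\qquad(k=2,3,4,5,\dots).$$
The result can be read in several ways.

- (Practice) A chain of semidefinite constraints of order $\lceil\pi/\sqrt\varepsilon\,\rceil$ describes the hull to relative accuracy $\varepsilon$, for any number of eigenvalues or folds.
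- (Convexity) The hull is described by one matrix inequality, and the relaxation tests its $k\times k$ principal submatrices. For general matrices and fixed $k$, the relative error of such a test tends to one as the dimension grows [4]. Here it stays below $\pi^2/k^2$.
- (Interpolation) The theorem is a sharp Helly-type statement for Nevanlinna–Pick interpolation at positive real points.

The proof averages translates of a sine window, as in the IMS localization formula [5] and Fejér's extremal problem [8]. The quadratic form to be localized is dense. We control it through a sign alternation, similar in spirit to a lemma of Erdős and Turán on Lagrange interpolation [7]. Even $k$ needs a further comparison at one end of the window.

Section 2 introduces the relaxations and proves the bound. Section 3 applies it to validation and cross-validation, and Section 4 shows that it is sharp.

## 2 Ridge Solution Set

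### 2.1 The Convex Hull and its Local Relaxations

Let $\Omega$ be positive definite, with distinct eigenvalues $0<\sigma_1<\dots<\sigma_N$ and spectral projections $E_i$. A minimal ridge $\gamma_0$ can be absorbed in $\Omega$. For a *filter* $\lambda\in\mathbb R^N$ put $u_\lambda=\sum_i\lambda_iE_iv$. The solution of $(\Omega+\gamma I)u=v$ has the filter $\lambda_i=1/(\sigma_i+\gamma)$. Let $\mathcal H$ be the closed convex hull of these filters over $\gamma>0$.

A *Stieltjes function* is a function on $(0,\infty)$ of the form
$$g(x)=\int_{[0,\infty]}\kappa_t(x)\,d\mu(t),\qquad \kappa_t(x)=\frac{1+t}{x+t},\quad\kappa_\infty=1, \tag{1}$$
with $\mu$ a finite nonnegative measure. Integrands are always extended to $t=0$ and $t=\infty$ by continuity. The product $xg(x)$ is nondecreasing, with limit $\int(1+t)\,d\mu$.

For a finite set $I\subset(0,\infty)$, let $\mathcal K_I$ be the closed convex cone of restrictions of Stieltjes functions to $I$. Let $\mathcal H_I$ consist of the restrictions of those with $\sup_x xg(x)\le1$. We regard filters as functions on the spectrum. For a set $I$ of eigenvalues, $\mathcal H_I$ is then the coordinate projection of $\mathcal H$.

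**Definition 1 (Relaxation of Order $k$)** *For $2\le k\le N$, the set $\mathcal S_k$ consists of the filters $\lambda$ such that $\lambda|_I\in\mathcal K_I$ for every set $I$ of $k$ consecutive eigenvalues, and $\lambda|_I\in\mathcal H_I$ for the set $I$ of the $k-1$ largest eigenvalues.*

Clearly $\mathcal H\subset\mathcal S_k$. For $k=2$ the conditions read
$$\lambda_{i+1}\le\lambda_i,\qquad\sigma_i\lambda_i\le\sigma_{i+1}\lambda_{i+1},\qquad0\le\lambda_N\le1/\sigma_N,$$
so $\mathcal S_2$ is the closure of the polytope in [12, Proposition 2].

For a rational function $R(t)=\sum_j a_j/(t+s_j)$ with distinct *nodes* $s_j>0$ and real *coefficients* $a_j$, put $L_f(R)=\sum_ja_jf(s_j)$. Call $R$ a *test* if $R\ge0$ on $[0,\infty)$. For a test $R$ and $g$ as in (1),
$$L_g(R)=\int(1+t)R(t)\,d\mu(t)\ge0. \tag{2}$$

The next proposition collects known facts. Part (a) is a form of Pick's criterion, and part (b) is the refinement argument used in [9].

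**Proposition 1 (Tests and Pick Matrices)**

*(a) Let $I=\{s_j\}$ and $z_j=\sqrt{s_j}$. Then $f\in\mathcal K_I$ if and only if $L_f(R)\ge0$ for all tests with nodes in $I$, and this holds if and only if*
$$\Pi(f)=\left[\frac{z_if(s_i)+z_jf(s_j)}{z_i+z_j}\right]_{i,j}\succeq0 .$$

*(b) Let $f$ be defined on a finite set of at least $k\ge2$ points. If $f|_I\in\mathcal K_I$ for all sets $I$ of $k$ consecutive points, then the same holds for all $I$ with $|I|\le k$.*

*Proof:* The first equivalence in (a) is the bipolar theorem. By factorization, a polynomial that is nonnegative on $[0,\infty)$ equals $|p(\mathrm i\sqrt t)|^2$ for a real polynomial $p$ of the same degree. The tests are therefore the functions
$$\Big|\sum_j\frac{\xi_j}{z_j+\mathrm i\sqrt t}\Big|^2=\sum_{i,j}\frac{\xi_i\xi_j}{z_i+z_j}\Big(\frac{z_i}{t+s_i}+\frac{z_j}{t+s_j}\Big)$$
with $\xi$ real. On these, $L_f$ takes the value $\xi^T\Pi(f)\xi$.

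For (b), write a test as $P/Q_I$, where $Q_I=\prod_{s\in I}(t+s)$ and $|I|=k$. Suppose $I$ skips a point $s=\eta\min I+(1-\eta)\max I$, with $0<\eta<1$. Then
$$P/Q_I=\eta P/Q_{I'}+(1-\eta)P/Q_{I''},$$
where $I'$ and $I''$ arise by replacing $\min I$ and $\max I$, respectively, by $s$. Both sets span fewer points than $I$, and induction finishes the proof. □

Adding a constant $\xi_0$ inside the modulus shows in the same way that $\mathcal H_I$ is described by positive semidefiniteness of $\Pi(f)$ bordered by the vector $(z_jf(s_j))_j$, with corner entry 1. Thus $\mathcal S_k$ is given by $N-k+2$ linear matrix inequalities of order $k$.

### 2.2 The Gap to the Convex Hull

From now on $k\ge2$ and $\theta=\pi/(k+1)$.

**Theorem 1 (From Local to Global Interpolation)** *Let $X\subset(0,\infty)$ be finite, and let $f:X\to\mathbb R$ satisfy $f|_I\in\mathcal K_I$ for all $I\subset X$ with $|I|\le k$. Then there is a Stieltjes function $\tilde f$ with*
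$$\cos^2\theta\cdot f\le\tilde f\le f\quad\text{on }X.$$

*Proof:* A nonzero Stieltjes function is everywhere positive, so either $f=0$ or $f>0$. Assume the latter. By compactness there is a largest $c\in(0,1]$ such that $cg\le f\le g$ on $X$ for some Stieltjes function $g$. Fix this $g$ and its measure $\mu$, and put $\delta=1-c$. Since $cf\le cg\le f$, it suffices to prove $\delta\le\sin^2\theta$. We may assume $\delta>0$.

**Step 1: an extremal test.** By maximality of $c$, the open box $\{h:f<h<f/c\}$ does not meet $\mathcal K_X$. Separation gives a nonzero test $R$ with $L_h(R)\le0$ on the closed box. As $g$ lies in both the cone and the closed box, it maximizes $L_h(R)$ over the box, and
$$L_g(R)=0,\qquad f=\begin{cases}cg&\text{at nodes with positive coefficient,}\\ g&\text{at nodes with negative coefficient.}\end{cases} \tag{3}$$

The tests with nodes in $X$ that satisfy (3) form a closed convex cone inside an orthant. Choose $R$ on an extreme ray, discard the nodes with coefficient zero, and write $R=P/\prod_j(t+s_j)$. Suppose $P$ had a nonconstant real factor $P_1$ that is positive on $[0,\infty)$. For small $\varepsilon$, both functions $R(1\pm\varepsilon/P_1)$ would be tests, bounded by $2R$ on $[0,\infty)$ and with the same coefficient signs as $R$. They would satisfy (3), contradicting extremality.

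Hence $P=q^2$ or $P=tq^2$, where all zeros of $q$ lie in $[0,\infty)$. Choose the sign of $q$ so that the polynomial $q(-x)$ has nonnegative coefficients. Since $P$ has constant sign on the negative axis, the coefficients of $R$ alternate, and the first is negative exactly when $P=tq^2$. Denote the nodes with positive coefficient by $x_i$ and the others by $y_l$, so that
$$y_0<x_1<y_1<\dots<x_n<y_n .$$
If the first coefficient is positive, put $y_0=0$. If the last is positive, put $y_n=\infty$ and read the factor $t+y_n$ as 1. These artificial values are not nodes and are omitted from sums over $l$.

Let $q/\prod_i(t+x_i)=\sum_i\beta_i/(t+x_i)$; all $\beta_i$ are nonzero. For $\omega\in\mathbb R^n$ define
$$Y_\omega=\sum_{i=1}^n\frac{\omega_i\beta_i}{t+x_i},\qquad\Phi=t\,\frac{\prod_{i=1}^n(t+x_i)}{\prod_{l=0}^n(t+y_l)},\qquad\mathcal E(\omega)=L_g(Y_\omega^2\Phi).$$
Then $R=Y_{\mathbf 1}^2\Phi$, and partial fractions give
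$$Y_\omega^2\Phi=\sum_i\frac{\alpha_i\omega_i^2}{t+x_i}-\sum_l\frac{\rho_lY_\omega(-y_l)^2}{t+y_l}. \tag{4}$$
The numbers $\alpha_i,\rho_l$ do not depend on $\omega$, and the case $\omega=\mathbf 1$ shows that they are positive.

Put $m_i=\alpha_ig(x_i)$ and $M=\sum_im_i>0$, and let $e_i$ be the unit vectors. Applying $L_g$ to (4) yields
$$\mathcal E(\omega)\le\sum_im_i\omega_i^2,\qquad m_i=\mathcal E(e_i)+\ell_i^-+\ell_i^+, \tag{5}$$
where $\ell_i^-$ and $\ell_i^+$ are the sums of $\rho_lg(y_l)\beta_i^2/(x_i-y_l)^2$ over $l<i$ and over $l\ge i$, respectively.

**Step 2: the signs of $\mathcal E$.** With $d\nu=\Phi\,d\mu/(1+t)$, equation (2) gives
$$\mathcal E(\omega)=\int\Big(\sum_i\omega_i\beta_i\kappa_t(x_i)\Big)^2d\nu(t).$$
Let $S_j(t)=\sum_{i\le j}\beta_i\kappa_t(x_i)$. Since $\mathcal E(\mathbf 1)=0$, we have $S_n(t)=0$ for $\nu$-almost every $t$. Such a $t$ is either a zero of $q$ or $\infty$. In both cases $q(-x)\kappa_t(x)$ is a polynomial in $x$ with nonnegative coefficients. For $1\le j<n$ the residue theorem gives
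$$S_j(t)=-\frac1{2\pi\mathrm i}\oint_{|x|=y_j}\frac{q(-x)\kappa_t(x)}{\prod_i(x_i-x)}\,dx .$$
On this circle the Laurent coefficients of $1/(x_i-x)$ are nonpositive for $i\le j$ and nonnegative for $i>j$. Hence $(-1)^{j+1}S_j(t)\ge0$.

Write $\nabla\omega_j=\omega_{j+1}-\omega_j$. Summation by parts now gives
$$\mathcal E(\omega)=\sum_{i,j=1}^{n-1}(-1)^{i-j}K_{ij}\nabla\omega_i\nabla\omega_j,\qquad K_{ij}=\int|S_iS_j|\,d\nu\ge0. \tag{6}$$
Take first $\omega_i=(-1)^i$ and use (5), and then take the unit vectors. This yields
$$4\sum_{i,j}K_{ij}\le M,\qquad2\operatorname{tr}K\le\sum_i\mathcal E(e_i). \tag{7}$$

**Step 3: windows with two negative ends.** Let $1\le a\le b\le n$, and let $\omega$ be supported in $\{a,\dots,b\}$. We claim that if the list $y_{a-1},x_a,y_a,\dots,x_b,y_b$ contains at most $k$ nodes, then
$$\delta\sum_im_i\omega_i^2\le\mathcal E(\omega). \tag{8}$$

Define
$$A(t)=\prod_{i<a}\frac{t+y_{i-1}}{t+x_i},\qquad B(t)=\text{const}\cdot\prod_{i>b}\frac{t+y_i}{t+x_i},\qquad B(-x_a)=1 .$$
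By interlacing, $0\le A\le1$ on $[0,\infty)$, and $A(-x_i)\ge1$ for $a\le i\le b$. The function $B$ is positive and nonincreasing on $[-x_b,\infty)$. So $B\le1$ on $[-x_a,\infty)$, and $B(-x_i)\ge1$ for $a\le i\le b$.

All nodes of the test $T=Y_\omega^2\Phi AB$ belong to the list above. By the hypothesis on $f$ and by (2)–(4),
$$0\le L_f(T)=L_g(T)-\delta\sum_{i=a}^bm_i\omega_i^2(AB)(-x_i)\le\mathcal E(\omega)-\delta\sum_im_i\omega_i^2 .$$
This proves (8).

**Step 4: windows with one positive end.** This step is needed only for even $k=2r$. Let $\omega$ be supported in $\{a,\dots,b\}$, where $b=a+r-1$. We claim that
$$\delta\sum_im_i\omega_i^2\le\mathcal E(\omega)+\ell_a^-\omega_a^2,\qquad\delta\sum_im_i\omega_i^2\le\mathcal E(\omega)+\ell_b^+\omega_b^2. \tag{9}$$

It suffices to prove the first inequality. Indeed, invert all nodes, apply $\psi(s)\mapsto\psi(1/s)/s$ to $f,g,R,Y_\omega$, and replace $\Phi$ by $t\Phi(1/t)$. This preserves Stieltjes functions, tests, the pairing $L$, and the form of $\Phi$ up to a positive constant. It reverses the indices and exchanges $\ell^-$ with $\ell^+$. We may also assume $y_b<\infty$, since otherwise (8) applies.

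*An interpolant below $g$.* There is a Stieltjes function $h$ that equals $f$ at the $2r$ nodes $x_a,y_a,\dots,x_b,y_b$ and whose measure consists of at most $r$ atoms. To see this, use the variable $s=t/(1+t)\in[0,1]$. The $2r$ kernels become polynomials of degree at most $2r-1$ over a common positive denominator. Divide a representing measure by this denominator, apply Gauss quadrature, and multiply back.

We show that
$$h(x)\le g(x)\qquad(0<x<x_a). \tag{10}$$
Let $p_0$ be the monic polynomial whose zeros are the finite atoms of $h$, and put
$$T_0=\frac{p_0(t)^2}{(t+x)\prod_{i=a}^b(t+x_i)(t+y_i)} .$$
This is a test with $L_h(T_0)=0$. An atom at $\infty$ contributes nothing, because in that case $\deg p_0<r$. Hence $L_{g-h}(T_0)\ge0$. The coefficient of $T_0$ is positive at $x$ and negative at each $x_i$. For $a\le i\le b$, the difference $g-h$ is positive at $x_i$ and zero at $y_i$. This proves (10).

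*The zeros of a minimizer.* With $B$ as in Step 3, let $\delta^*$ be the minimum of
$$\frac{L_g(Y_\omega^2\Phi B)+\ell_a^-\omega_a^2}{\sum_{i=a}^bm_iB(-x_i)\omega_i^2} \tag{11}$$
over nonzero $\omega$ supported in $\{a,\dots,b\}$. By the bounds on $B$, it is enough to show $\delta^*\ge\delta$.

Write $Y_\omega=p/\prod_{i=a}^b(t+x_i)$. Here $p$ ranges over the nonzero real polynomials of degree less than $r$, and each $\omega_i$ is a fixed nonzero multiple of $p(-x_i)$. Thus (11) does not increase if $|p|$ is decreased on $[0,\infty)$, increased on $(-\infty,-x_a]$ and kept fixed at $-x_a$. The following two operations have these properties.

1. Replace every zero $\zeta\in\mathbb C$ by $|\zeta+x_a|-x_a$. The required inequalities follow from the triangle inequality.
2. If there are two zeros $-z_1,-z_2\in[-x_a,0)$, subtract $z_1z_2(t+x_a)/x_a$ from the factor $(t+z_1)(t+z_2)$. The result is $t(t+z_3)$, where $z_3=x_a-(x_a-z_1)(x_a-z_2)/x_a\in(0,x_a]$.

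Applying the first once and the second repeatedly, we obtain a minimizer $\omega$ for which all zeros of $p$ lie in $[0,\infty)$, except possibly one simple zero $-z\in[-x_a,0)$.

*The comparison.* Let $\tilde p$ arise from $p$ by moving this exceptional zero to 0. If there is none, put $\tilde p=p$ and $z=0$. Let $\tilde\omega$ correspond to $\tilde p$. We have $p\tilde p\ge0$ on $[0,\infty)$ and $p\tilde p\ge p^2$ on $(-\infty,-x_a]$. Therefore $T=Y_\omega Y_{\tilde\omega}\Phi B$ is a test, $\omega_a\tilde\omega_a\ge0$, and
$$W=\sum_{i=a}^bm_iB(-x_i)\omega_i\tilde\omega_i>0 .$$
Stationarity of (11) in the direction $\tilde\omega$ gives
$$L_g(T)+\ell_a^-\omega_a\tilde\omega_a=\delta^*W.$$

Consider the function $(t+x_a)^2Y_\omega Y_{\tilde\omega}=p\tilde p/\prod_{a<i\le b}(t+x_i)^2$. On $[-x_a,-z]$ it is a product of nonnegative nonincreasing factors, and on $[-z,0)$ it is nonpositive. On $[-x_a,0)$ it is thus bounded above by its value at $-x_a$, so
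$$(Y_\omega Y_{\tilde\omega})(-y_l)\le\frac{\beta_a^2\,\omega_a\tilde\omega_a}{(x_a-y_l)^2}\qquad(l<a).$$
For these $l$, (10) gives $0\le B(-y_l)(g-h)(y_l)\le g(y_l)$. Consequently
$$\begin{aligned}0\le L_h(T)&=L_g(T)-\delta W+\sum_{l<a}\rho_lB(-y_l)\,(g-h)(y_l)\,(Y_\omega Y_{\tilde\omega})(-y_l)\\&\le L_g(T)-\delta W+\ell_a^-\omega_a\tilde\omega_a=(\delta^*-\delta)W.\end{aligned}$$
This proves (9).

**Step 5: averaging over windows.** Let $w$ be a sequence on $\mathbb Z$ supported in $\{1,\dots,r\}$. For $s\in\mathbb Z$ put $w^s=(w_{i-s})_{i=1}^n$, and let $C(d)=\sum_j\nabla w_j\nabla w_{j+d}$. Using (6), we have
$$\sum_s\sum_im_i(w^s_i)^2=M\|w\|_2^2,\qquad\sum_s\mathcal E(w^s)\le\sum_{i,j}K_{ij}|C(i-j)|. \tag{12}$$

*Odd $k=2r+1$.* Take $w_j=\sin2j\theta$ for $1\le j\le r$. Then $w_{j-1}+w_{j+1}=2\cos2\theta\cdot w_j$ on the support, so
$$|C(d)|\le C(0)=4\sin^2\theta\,\|w\|_2^2.$$
Sum (8) over all $w^s$ and use (12) and (7). This gives $\delta M\le4\sin^2\theta\sum_{i,j}K_{ij}\le M\sin^2\theta$.

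*Even $k=2r$.* Take $w_j=\sin((2j-1)\theta)/\sin\theta$ for $1\le j\le r$. Then $w_1=\nabla w_0=1$, and $\nabla w_j=2\cos2j\theta$ for $1\le j\le r$. Hence
$$\|w\|_2^2=\frac{2r+1}{4\sin^2\theta},\qquad C(0)=2r .$$
We have $|\nabla w_r|=2\cos\theta\ge1$. Applying $2|xy|\le x^2+y^2$ termwise gives, for $d\ne0$,
$$|C(d)|\le C(0)-\tfrac12\big((\nabla w_0)^2+(\nabla w_r)^2\big)\le2r-1 .$$

Apply the first inequality in (9) to the translates of $w$, and the second to the translates of its reflection. For translates cut off by the ends of $\{1,\dots,n\}$, use (8) instead. Adding these inequalities and using (12), (5) and (7), we obtain
$$\begin{aligned}\delta M\,\frac{2r+1}{2\sin^2\theta}&\le2(2r-1)\sum_{i,j}K_{ij}+2\operatorname{tr}K+\sum_i(\ell_i^-+\ell_i^+)\\&\le\frac{2r-1}2M+\sum_i\big(\mathcal E(e_i)+\ell_i^-+\ell_i^+\big)=\frac{2r+1}2M .\end{aligned}$$
In both cases $\delta\le\sin^2\theta$. □

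**Theorem 2 (Gap of the Relaxation $\mathcal S_k$)** *For every $\lambda\in\mathcal S_k$ there is $\tilde\lambda\in\mathcal H$ such that*
$$\cos^2\theta\cdot\lambda_i\le\tilde\lambda_i\le\lambda_i\qquad(i=1,\dots,N).$$
*In particular, $\|u_\lambda-u_{\tilde\lambda}\|_2\le\sin^2\theta\,\|u_\lambda\|_2$ for every $v$.*

*Proof:* Let $h$ be a Stieltjes function with $xh(x)\le1$ that interpolates the last $k-1$ entries of $\lambda$. Add a point $s>\sigma_N$ to the spectrum, with value $h(s)$. Proposition 1(b) and Theorem 1 give a Stieltjes function $g_s$ with $\cos^2\theta\cdot\lambda_i\le g_s(\sigma_i)\le\lambda_i$ and $sg_s(s)\le1$. By monotonicity, $xg_s(x)\le1$ for all $x\le s$.

The measures of the $g_s$ have bounded mass, because $g_s(\sigma_1)\le\lambda_1$. A weak limit point as $s\to\infty$ defines a Stieltjes function $g$ with the same bounds on the spectrum and with $xg(x)\le1$ everywhere. Put $\tilde\lambda_i=g(\sigma_i)$. The norm bound follows because the vectors $E_iv$ are orthogonal. □

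The positive Pick functions are the functions $xg(x)$ with $g$ as in (1). They satisfy the inequality below with constant 1 [2, Sections 1.2–1.4]. Applying Theorem 1 to $\varphi(x)/x$ therefore gives the following.

**Corollary 1 (Interpolation Functions of Order $k$)** *Let $\varphi$ be positive on the spectrum of $\Omega$, and suppose that it agrees with a positive Pick function on every set of at most $k$ eigenvalues. Then every matrix $T$ satisfies*
$$\|\varphi(\Omega)^{1/2}T\varphi(\Omega)^{-1/2}\|_2\le\sec\theta\cdot\max\big(\|T\|_2,\ \|\Omega^{1/2}T\Omega^{-1/2}\|_2\big).$$

## 3 Tuning the Trade-off in Ridge Regression

### 3.1 A Single Validation Set

For training data $(X,Y)$ take $\Omega=X^TX$ and $v=X^TY$. The vector $v$ is orthogonal to the kernel of $\Omega$, so zero eigenvalues can be discarded. Let $V$ be a convex validation criterion with Lipschitz constant $\Lambda$ in the Euclidean norm, for instance the 1-norm or 2-norm of the validation residuals.

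**Corollary 2 (Validation Error)** *If $\hat\lambda$ minimizes $V(u_\lambda)$ over $\mathcal S_k$, then*
$$V(u_{\hat\lambda})\le\min_{\lambda\in\mathcal H}V(u_\lambda)\le V(u_{\hat\lambda})+\Lambda\sin^2\theta\,\|u_{\hat\lambda}\|_2 .$$

*Proof:* The first inequality follows from $\mathcal H\subset\mathcal S_k$, and the second from Theorem 2. □

The comparison is with the best mixture of ridge estimates, since every closed convex relaxation must contain all such mixtures. The corollary does not bound the gap between that mixture and the best single ridge.

### 3.2 Coupled Folds in Cross-Validation

The relaxation of $L$-fold cross-validation in [12] pools the eigenvalues of the $L$ training matrices and uses one filter for all folds. Define $\mathcal S_k$ on this pooled spectrum, and let $u_\lambda^{(l)}$ be the estimate in fold $l$.

**Corollary 3 (One Mixture for All Folds)** *For every $\lambda\in\mathcal S_k$ there is a probability measure $\rho$ on $[0,\infty]$ such that*
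$$\Big\|u^{(l)}_\lambda-\int(\Omega_{(l)}+\gamma I)^{-1}v_{(l)}\,d\rho(\gamma)\Big\|_2\le\sin^2\theta\,\|u^{(l)}_\lambda\|_2\qquad(l=1,\dots,L).$$

*Proof:* Apply Theorem 2 to the pooled spectrum, and let $\rho$ represent $\tilde\lambda$. □

## 4 A Worst-Case Example

Any closed convex constraint that is valid on the ridge path, and involves only the filter entries in $I$, holds on all of $\mathcal H_I$. The filter constructed below therefore belongs to every relaxation built from such constraints with $|I|\le k$, including $\mathcal S_k$.

**Proposition 2 (Sharpness)** *Let $\cos^2\theta<c<1$. There are a spectrum and a positive filter $\lambda$, with $\lambda|_I\in\mathcal H_I$ whenever $|I|\le k$, such that:*

*(a) no Stieltjes function $g$ satisfies $c\lambda_i\le g(\sigma_i)\le\lambda_i$ for all $i$;*

*(b) for a suitable $v$, every $\tilde\lambda\in\mathcal H$ satisfies $\|u_\lambda-u_{\tilde\lambda}\|_2>\frac12\sin^2\theta\,\|u_\lambda\|_2$.*

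*Proof:* Choose $\tau\in(\cos^2\theta,c)$ so close to $\cos^2\theta$ that
$$\frac{1-\tau}{\sqrt{2(1+\tau^2)}}>\tfrac12\sin^2\theta. \tag{13}$$
Let $N$ be odd and $D>1$. Put $z_i=D^i$, $\sigma_i=z_i^2$ and $\lambda_i=\varepsilon F_i/z_i$, where $F_i=1$ for odd $i$ and $F_i=D/(4\tau)$ for even $i$. We choose $N$ large, then $D$ large, and then $\varepsilon>0$ small.

For any filter $g$ write $r_i=g_i/\lambda_i$. Scaling $\Pi(g)$ on both sides by $\operatorname{diag}(\lambda_i^{-1/2})$ gives the matrix
$$\Gamma(r)_{ij}=\frac{r_i\sqrt{F_i/F_j}+r_j\sqrt{F_j/F_i}}{\sqrt{z_i/z_j}+\sqrt{z_j/z_i}} .$$
The linear map $r\mapsto\Gamma(r)$ does not depend on $\varepsilon$, and it converges as $D\to\infty$. The limit is tridiagonal with diagonal entries $r_i$. The entry joining an even index $i$ to either neighbour is $r_i/(2\sqrt\tau)$.

The adjacency matrix of a path on $k$ vertices has norm $2\cos\theta$. For $r=\mathbf 1$, each principal submatrix of the limit of order at most $k$ thus has least eigenvalue at least $1-\cos\theta/\sqrt\tau>0$. For large $D$, Proposition 1(a) places $\lambda|_I$ in the interior of $\mathcal K_I$ whenever $|I|\le k$. This interior is contained in the convex cone generated by $\mathcal H_I$, since that cone has closure $\mathcal K_I$. As $0\in\mathcal H_I$, we obtain $\lambda|_I\in\mathcal H_I$ for small $\varepsilon$.

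Now let $g$ be the restriction of a Stieltjes function, and put $\xi=(\sqrt\tau,-1,\sqrt\tau,\dots,-1,\sqrt\tau)^T$. Then
$$0\le\xi^T\Gamma(r)\xi=\eta^Tr,\qquad\text{where }\eta\to(\tau,-1,\tau,\dots,-1,\tau)^T\text{ as }D\to\infty,$$
and $\eta$ does not depend on $g$. On the box $[c,1]^N$, the limiting linear form is at most $\frac12\big(\tau(N+1)-c(N-1)\big)$. This is negative for large $N$, which proves (a).

For (b), take $\Omega$ diagonal and $v_i=1/\lambda_i$, so that $u_\lambda=\mathbf 1$ and $u_g=r$. The relative distance from $\mathbf 1$ to the half-space $\eta^Tr\ge0$ is $-\eta^T\mathbf 1/(\sqrt N\|\eta\|_2)$. As $D\to\infty$ and then $N\to\infty$, it tends to the left side of (13). □

## 5 Conclusions

Convex constraints on $k$ eigenvalues at a time determine the convex hull of the ridge path up to the factor $\sec^2\frac{\pi}{k+1}$, and no smaller factor holds for all spectra. Consecutive eigenvalues suffice to attain it. The worst relative Euclidean distance from $\mathcal S_k$ to the hull lies between $\frac12\sin^2\frac\pi{k+1}$ and $\sin^2\frac\pi{k+1}$. In particular, the polytope of [12] has the best factor, 4, among all pairwise relaxations, and constraints on triples halve it.

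## References

[1] Y. Ameur. A note on a theorem of Sparr. *Mathematica Scandinavica*, 94:155–160, 2004.

[2] Y. Ameur. Interpolation between Hilbert spaces. arXiv:1401.6090, 2014.

[3] Y. Ameur, S. Kaijser, and S. Silvestrov. Interpolation classes and matrix monotone functions. *Journal of Operator Theory*, 57(2):409–427, 2007.

[4] G. Blekherman, S.S. Dey, M. Molinaro, and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988, 2020.

[5] H.L. Cycon, R.G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

[6] W.F. Donoghue. The interpolation of quadratic norms. *Acta Mathematica*, 118:251–270, 1967.

[7] P. Erdős and P. Turán. On interpolation III. *Annals of Mathematics*, 41:510–553, 1940.

[8] L. Fejér. Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik*, 146:53–82, 1916.

[9] O. Heinävaara. Characterizing matrix monotonicity of fixed order on general sets. arXiv:1906.06155, 2019.

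[10] A.E. Hoerl and R.W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12(1):55–67, 1970.

[11] J. Peetre. On interpolation functions II. *Acta Scientiarum Mathematicarum (Szeged)*, 29:91–92, 1968.

[12] K. Pelckmans, J.A.K. Suykens, and B. De Moor. A convex approach to learning the ridge based on CV. ESAT-SCD/SISTA, K.U.Leuven.

[13] D. Tran. Convex techniques for model selection. arXiv:1411.7596, 2014.
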